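# Sub-gradient Method for Robust Matrix Completion: Random Initialization, Arbitrary Outliers, and No Restricted Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the sub-gradient method (SubGM) on the factorized $\ell_1$-loss for robust matrix completion, with a factorization so over-parameterized that its global minima fit every outlier. Existing recovery guarantees for SubGM with unknown rank rest on a restricted isometry property of the sub-differential, which fails for matrix completion. We show that consistent estimation needs no such property. Started from a Gaussian point and stopped early, SubGM estimates a $d\times d$ matrix of rank $r$ to any fixed mean absolute error from $\tilde O(dr^2)$ entries, each corrupted arbitrarily with any fixed probability below $1/2$. The method uses no regularizer, projection, or spectral step, and the guarantee involves no condition number. It follows from an oracle inequality that holds for every convex Lipschitz loss. Under dense heavy-tailed noise, and with a penalty on out-of-range entries, SubGM attains the minimax rate $dr/m$ up to logarithms and a factor $r^\theta$, for any fixed $\theta>0$. The proofs use two effects of random initialization: it smooths the loss, and it prevents a sub-gradient from staying large unless the loss decreases.

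## 1 Introduction

In *robust matrix completion*, a matrix $X^\star\in\mathbb R^{d\times d}$ of rank $r$ must be estimated from a few of its entries, some of them grossly wrong. We normalize $\|X^\star\|_F\le1$ and write the observations as
$$y_{ij}=dX^\star_{ij}+s_{ij},\qquad (i,j)\in\Omega,$$
so that a typical clean observation is at most of order one. Each pair belongs to $\Omega$ independently with probability $m/d^2$. The noise values $s_{ij}$ are independent of each other and of $\Omega$. The case $m=d^2$ is robust PCA. The simplest nonconvex formulation is
$$\min_{U,V\in\mathbb R^{d\times r'}} g(UV^\top),\qquad g(X)=\frac1m\sum_{(i,j)\in\Omega}|dX_{ij}-y_{ij}|. \tag{1}$$
When the search rank $r'$ is at least $d$, the global minima of (1) reproduce all outliers and are arbitrary outside $\Omega$. Any guarantee must therefore come from the trajectory of the algorithm.

Ma and Fattahi [1] gave such a guarantee for positive semidefinite matrix sensing. They used a scaled spectral initialization and assumed *Sign-RIP*, which requires the sub-gradient to be almost parallel to the error. They asked whether a random initialization would suffice, and what SubGM does on over-parameterized matrix completion, where Sign-RIP fails. This paper addresses the two questions together.

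### 1.1 Power of Random Initialization

Stack the factors as $W=\binom UV$, and put $\widehat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. SubGM with step-size $\eta$ is
$$W^{(n+1)}=(I-\eta\widehat G^{(n)})W^{(n)},\qquad G^{(n)}\in\partial g(X^{(n)}),\quad X^{(n)}=U^{(n)}V^{(n)\top}, \tag{2}$$
with an arbitrary choice of sub-gradients.

**Definition 1 (Gaussian initialization).** Let $0\le k\le4d\le r'$ and $\alpha,\varepsilon\in(0,1]$. The entries of $W^{(0)}$ are independent centered Gaussians, independent of the data. Their variance is $\varepsilon/(d\sqrt k)$ in the first $k$ columns and $\alpha^3/r'$ in the others.

The entries are i.i.d. when $k=0$ and when $k=r'=4d$. This initialization has two useful properties.

**Property 1: It smooths the loss.** The first $k$ columns add noise of size $\varepsilon$ to every prediction. Along perturbations of bounded nuclear norm, the loss then behaves like its Gaussian convolution, even if the expected loss has kinks.

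**Property 2: It rules out long plateaus.** The smallest singular value of $W^{(n)}$ stays polynomially large. A large and nearly constant sub-gradient would therefore blow up the iterates in logarithmic time. So a large sub-gradient must vary, and by Property 1 this variation forces the loss to decrease.

### 1.2 Summary of Results

The mean absolute error of the predictions $dX_{ij}$ is $\|X-X^\star\|_1/d$, where $\|\cdot\|_1$ is the entrywise norm.

**Theorem 1 (Outlier noise; informal).** *Suppose that each entry is corrupted with probability at most $p<1/2$, by values of arbitrary sign and size. If $m=\tilde\Omega(dr^2/\varepsilon^{14})$, then SubGM on (1), with the Gaussian initialization and a suitable $k$, reaches mean absolute error $O(\varepsilon/(1-2p))$ in polynomially many iterations. If $m=\tilde\Omega(d^{3/2}r/\varepsilon^7)$, the initialization can be i.i.d. For symmetric outliers, any $p<1$ is allowed.*

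**Theorem 2 (Dense noise; informal).** *Suppose that $|dX^\star_{ij}|\le1$, and that the noise has median zero and a bounded density that is of order $1/\nu$ on $[-2,2]$. Add to (1) a quadratic penalty on predictions outside $[-1,1]$. For every fixed $\theta>0$, SubGM with small i.i.d. initialization attains*
$$\|UV^\top-X^\star\|_F^2=\tilde O\big(\nu^2dr^{1+\theta}/m\big).$$

Neither result depends on the condition number $\kappa$ of $X^\star$, or on how large $r'$ is. For $\nu\asymp1$, the minimax rate in the setting of Theorem 2 is $dr/m$ [11, 12]. The corresponding bound in [1], for Gaussian measurements, is $\tilde O(\nu^2\kappa^4dr^2/m)$.

These results do not reproduce every conclusion of [1]. We prove an error that vanishes as $m/(dr^2)$ grows, rather than arbitrary accuracy at a fixed sample size. We also need two factors, a search rank of at least $4d$, and a polynomially small step-size.

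## 2 Related Work

**Nonsmooth formulations.** SubGM converges locally when the rank is known [5, 7], and under direction-preserving conditions when it is over-estimated [1, 6]. Cai, Lai and Li [4] study the convergence of sub-gradient sequences on robust recovery objectives. Gong, Lai and Ma [3] show that the true solutions of over-parameterized robust PCA are strict saddles. They observe that SubGM nevertheless finds them, and leave the explanation open. For heavy-tailed matrix completion, Wang and Fan [8] use the Huber loss with known rank and spectral initialization. We know of no earlier guarantee for SubGM on (1) from a random point at general rank.

**Implicit regularization.** For the squared loss, small initialization recovers low-rank matrices under restricted isometry [13, 14]. It also completes incoherent matrices from $\tilde O(\kappa^6dr^9)$ noiseless entries [2]. Property 2 is a quantitative relative of the greedy low-rank learning picture of Li, Luo and Lyu [15].

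**Convex estimators.** Nuclear norm methods achieve exact recovery under incoherence [9], excess $\ell_1$-risk $\varepsilon$ from $\tilde O(dr/\varepsilon^2)$ entries [10], and minimax rates for Lipschitz losses [11]. They remain statistically sharper than our bounds. The estimator in [11] uses both a range constraint and a nuclear norm penalty, and Theorem 2 shows that early stopping can replace the latter.

**Techniques.** The conservation of $U^\top U-V^\top V$ is well known [16]. Such conservation laws give convergence rates proportional to the initial variance [17], whereas our bounds on elapsed time depend logarithmically on it. Our smooth proxies resemble inexact oracles [18], and Property 1 is a form of randomized smoothing [19]. Our descent inequality is in the spirit of [20].

## Notations

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Lipschitz constants refer to $\|\cdot\|_F$. The symbols $C,c,\lesssim$ involve absolute constants, and $\iota=\log(1/\alpha)$. For real $a>0$, let
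$$\|M\|_{[a]}=\max\{\langle M,H\rangle:\ \|H\|_F\le1,\ \|H\|_*\le\sqrt a\}.$$
This norm is nondecreasing in $a$. It is at most $\sqrt a\|M\|$, with equality for $a\le1$.

Iterates are indexed by elapsed time: $W_t=W^{(\lfloor t/\eta\rfloor)}$, and likewise $U_t,V_t,X_t,G_t$. If $W$ and $W+\Delta$ factorize $X$ and $X'$, and $\Delta$ has blocks $\Delta_U,\Delta_V$, then
$$\langle M,X'-X\rangle=\langle\widehat MW,\Delta\rangle+\langle M,\Delta_U\Delta_V^\top\rangle. \tag{3}$$

## 3 Our Framework

### 3.1 Failure of Sign-RIP

With all entries revealed and no noise, the sub-gradient of (1) is $\operatorname{sign}(X-X^\star)/d$. Take an error $u\mathbf 1^\top$ in which half of the entries of $u$ equal one and the rest are tiny and positive. The sub-gradient then makes an angle of almost $45^\circ$ with the error. For the rank-two error with entries $i-j+1/2$, the sub-gradient has full rank. Thus no sample size makes SubGM a small perturbation of gradient descent on $\|X-X^\star\|_F^2$, which is the comparison made in [1].

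### 3.2 Smooth Proxies

We replace Sign-RIP by a condition on function values.

**Definition 2 (Proxy).** A convex function $f$ with $L$-Lipschitz gradient is an *$(L,\delta)$-proxy* of $g$ centered at $X_c$ if
$$|g(X)-f(X)|\le\delta\,(\|X-X_c\|_*+\alpha)\qquad\text{whenever }\|X-X_c\|_*\le1/\alpha. \tag{4}$$

Let $\phi(z,y)$ be any loss that is convex and 1-Lipschitz in $z$. Let the $y_{ij}$ be independent with arbitrary laws, and independent of $\Omega$. Define
$$g(X)=\frac1m\sum_{(i,j)\in\Omega}\phi(dX_{ij},y_{ij}),\qquad \mathcal R(X)=\frac1{d^2}\sum_{i,j}\varphi_{ij}(dX_{ij}), \tag{5}$$
where $\varphi_{ij}(z)=\mathbb E[\phi(z,y_{ij})-\phi(0,y_{ij})]$. The risk $\mathcal R$ is convex and 1-Lipschitz. Its gradient is $L$-Lipschitz if every $\varphi_{ij}'$ is. For the $\ell_1$-loss, this holds when the $y_{ij}$ have densities bounded by $L/2$.

**Theorem 3 (Existence of proxies).** *Let $m\ge d\log d$, $e^{-d}\le\alpha\le d^{-3}$, and $\delta_m=C\sqrt{d\log d/m}$. Each statement below holds with probability $1-O(d^{-10})$.*

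*(a) For a fixed $X_c$, inequality (4) holds with $\delta=\delta_m$ and $f=\mathcal R+g(X_c)-\mathcal R(X_c)$.*

*(b) Under Definition 1 with $k\ge400\log d$, the loss $g$ has a 1-Lipschitz $(4/\varepsilon,\ \delta_m+C/\sqrt k)$-proxy centered at $X_0$.*

Part (b) is Property 1. It needs no smoothness of the loss or of the noise. The proof is in Appendix B.

### 3.3 Choice of Step-size

The rest of this section and all of Section 4 are deterministic, and apply to any convex $g:\mathbb R^{d\times d}\to\mathbb R$ satisfying the following assumption.

**Assumption 1.** The function $g$ has an $(L,\delta)$-proxy $f$ centered at $X_c$. A number $B\ge2$ bounds $d$, $L^{\pm1}$, $\delta^{\pm1}$, $\|X_c\|_F$ and $\|W_0\|_F$. On the ball in (4),
$$g(X)\ge g(0)-B-\delta\|X\|_*,\qquad \|G\|_F\le B(1+\|X\|_F)\ \text{ for }G\in\partial g(X).$$
Finally, $\alpha\le B^{-C_0}$, $\sigma_{2d}(W_0)\ge\alpha^2$ and $\eta\le\alpha^{30}$.

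We write $\mathsf P$ for any quantity bounded by $(B\iota)^C$. The absolute constant $C_0$ is chosen last, so that each of the finitely many such quantities is at most $\alpha^{-1/10}$.

Individual steps of SubGM need not decrease the loss, so we average over $n_0=\lceil\alpha^{-2}\rceil$ steps. For $n=\lfloor t/\eta\rfloor$, put
$$M_t=-\frac1{n_0}\sum_{j=0}^{n_0-1}G^{(n+j)},\qquad v_t=\|\widehat M_tW_t\|_F .$$
This average is used only in the analysis.

**Lemma 1 (Averaged dynamics).** *For $0\le s\le t\le1/\delta$:*

1. *$\|W_t\|_F,\|M_t\|_F\le\mathsf P$ and $\sigma_{2d}(W_t)\ge\alpha^5$. If $\|W_0\|\le\alpha$, then also $\|U_t^\top U_t-V_t^\top V_t\|\le2\alpha^2$.*
2. *$g(X)\ge g(X_t)-\langle M_t,X-X_t\rangle-\alpha$ for every $X$.*
3. *$\int_s^tv_u^2\,du\le g(X_s)-g(X_t)+\alpha$.*
4. *For each of the maps $\Phi(W)=W$, $\|W-W_0\|_F^2$ and $\log(WW^\top)$,*
$$\Big\|\Phi(W_t)-\Phi(W_s)-\int_s^tD\Phi(W_u)[\widehat M_uW_u]\,du\Big\|_F\le\alpha .$$

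### 3.4 Effect of Over-parameterization

Because $W_tW_t^\top$ is invertible, its logarithm can serve as a potential. For an interval $I\subset[0,1/\delta]$, let $\mathbb E_I$ denote the average over $t\in I$.

**Proposition 1 (Large sub-gradients must oscillate).** *For every $s\in I$ and $a>0$,*
$$\|M_s\|_{[a]}\lesssim\iota\Big(\mathbb E_I\|M_t-M_s\|_{[a]}+\frac{\sqrt a}{|I|}\Big).$$

The proxy lets us bound this oscillation by the decrease of the loss. Put
$$\Psi_a=\mathbb E_I\|M_t\|_{[a]},\qquad \mathcal E=\mathbb E_I v_t^2,\qquad\omega=\delta\sup_{t\in I}\|X_t-X_c\|_*+\sqrt\alpha .$$

**Proposition 2 (Large sub-gradients decrease the loss).**

*(a) For every $a\ge1$,*
$$\Psi_a\lesssim(\iota^4La\,\mathcal E)^{1/3}+\iota\sqrt{L\omega}+\iota\sqrt a/|I| .$$

*(b) Suppose that $\|W_0\|\le\alpha$ and that $\|X_t-X_c\|_F\le D$ on $I$. For all $a,b>0$ and $0<\tau\le|I|$,*
$$\Psi_a^2\lesssim\iota^2\Big(\frac a{\tau^2}+L\tau\mathcal E+L\Psi_b\Big(D+\frac{\tau^2\mathcal E}{\sqrt b}\Big)+L\omega\Big).$$

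Near a saddle point, $v_t$ can be tiny while $M_t$ is large. Part (a) says that this cannot happen on average. Part (b) will reduce the dependence on the rank. The proofs of Lemma 1 and both propositions are in Appendix C.

## 4 General Convex Losses

**Theorem 4 (Oracle inequality).** *Let Assumption 1 hold with $X_c=X_0$, $L\ge1$ and a 1-Lipschitz proxy. Let $1\le r\le d$ and $1/B\le\varepsilon\le1$. For a large absolute constant $C_1$, put*
$$T=C_1\iota^4Lr/\varepsilon^2,\qquad\lambda=\|W_0\|+\delta\|W_0\|_F,\qquad\bar T=\min\{1/(2\delta),\ \varepsilon/\lambda^2\},$$
*and suppose that*
$$\delta\varepsilon T+\lambda\sqrt{\varepsilon T}\le\omega_0:=\frac{\varepsilon^2}{C_1\iota^2L}. \tag{6}$$
*Then $T\le\bar T$. For every $t\in[T,\bar T]$ and every $X^\star$ with $\|X^\star\|_F\le1$ and $\|X^\star\|_*\le\sqrt r$,*
$$g(X_t)+\delta\|X_t-X_0\|_*\le g(X_0+X^\star)+2\varepsilon .$$

The left side contains a nuclear norm penalty that the algorithm never sees. The theorem assumes no curvature, and $X^\star$ need not minimize anything. With quadratic growth we obtain a much faster rate.

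**Theorem 5 (Quadratic growth).** *Let Assumption 1 hold with $X_c=X^\star$, where $\operatorname{rank}X^\star\le r$ and $\|X^\star\|_F\le1$. Suppose that, for some $\mu\ge1/B$,*
$$f(X)-f(X^\star)\ge\mu\|X-X^\star\|_F^2\qquad\text{for all }X.$$
*Put $\chi=L/\mu$, and suppose that $\|W_0\|\le\alpha\le B^{-C_0\chi}$. For $\theta\in(0,1]$, let $\Lambda=(C\chi\iota)^{20/\theta}$. Then*
$$\|X_t-X^\star\|_F\le\frac{\Lambda\,r^{(1+\theta)/2}}{\mu t}$$
*for every $t\le1/(\Lambda\delta)$ at which the right side is at most one.*

## 5 Robust Matrix Completion

**Theorem 6 (Arbitrary data).** *Consider (5), and suppose that $\inf\mathcal R\ge-d$. Let $r\ge1$ and $\varepsilon\in(0,1]$. Run SubGM from Definition 1 with $\alpha=d^{-C'}$ and $\eta=\alpha^{30}$, where $C'$ is a large absolute constant. Assume one of the following:*

*(a) Every $\varphi'_{ij}$ is $L$-Lipschitz with $L\ge1$, $k=0$, and $m\ge CL^4dr^2\log^{13}d/\varepsilon^6$.*

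*(b) $k_0\le k\le4d$ and $m\ge\sqrt{kk_0}\,d\log d$, where $k_0=Cr^2\log^{16}d/\varepsilon^{14}$. In this case put $L=4/\varepsilon$.*

*Then, with probability $1-O(d^{-10})$, the iterate at the time $T$ of Theorem 4 satisfies*
$$\mathcal R(X_T)\le\min\{\mathcal R(X):\ \|X\|_F\le1,\ \|X\|_*\le\sqrt r\}+C\varepsilon .$$

The number of iterations is $T/\eta=d^{O(1)}$. For the $\ell_1$-loss, the condition $\inf\mathcal R\ge-d$ holds whenever each $y_{ij}$ has a median in $[-d,d]$. The choices $k=\lceil k_0\rceil$ and $k=r'=4d$ in (b) give the two sample sizes in Theorem 1.

**Corollary 1 (Outlier noise model).** *Consider (1) with $\mathbb P(s_{ij}\ne0)\le p<1/2$ for all $i,j$. Under Theorem 6(b), with probability $1-O(d^{-10})$,*
$$\frac1d\|X_T-X^\star\|_1\le\frac{C\varepsilon}{1-2p}.$$
*If the $s_{ij}$ are symmetric, this holds for every $p<1$, with $1-p$ in place of $1-2p$.*

**Corollary 2 (Dense noise model).** *Suppose that $|dX^\star_{ij}|\le1$. Suppose that each $s_{ij}$ has median zero and a density that is at most $1/\nu$ everywhere and at least $c_0/\nu$ on $[-2,2]$. Run SubGM on*
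$$\frac1m\sum_{(i,j)\in\Omega}|dX_{ij}-y_{ij}|+\frac1{\nu d^2}\sum_{i,j}(|dX_{ij}|-1)_+^2$$
*from Definition 1, with $k=0$, $\alpha=d^{-C'/c_0}$ and $\eta=\alpha^{30}$. Fix $\theta\in(0,1]$ and stop at $t=1/(\Lambda\delta_m)$, with $\Lambda$ as in Theorem 5 for $\chi=4/c_0$. With probability $1-O(d^{-10})$,*
$$\|X_t-X^\star\|_F^2\le\Big(\frac{C\log d}{c_0^2}\Big)^{81/\theta}\,\frac{\nu^2dr^{1+\theta}}m,$$
*provided that the right side is at most one.*

Corollary 2 covers Gaussian or Cauchy noise of scale $\nu\ge1$. It also covers such noise plus independent symmetric outliers at any rate $p<1$, with $c_0\asymp1-p$. The penalty vanishes on all matrices with predictions in $[-1,1]$, so it does not favor low rank.

## 6 Concluding Remarks

The implicit regularization of SubGM does not require sub-gradients that point toward the ground truth. Convexity of the loss, a smooth proxy, and a full-rank initial point are enough. Two questions remain open.

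**Exact recovery.** Our assumptions allow an $X^\star$ supported on one unobserved entry, so they do not permit exact recovery. We do not know whether SubGM on (1) reaches arbitrary accuracy for incoherent matrices.

**Smaller search ranks and larger steps.** The lower bound on $\sigma_{2d}(W_t)$ uses both the large search rank and the small step-size. Removing either restriction would require another way to keep unstable directions available.

## References

[1] J. Ma, S. Fattahi. Global convergence of sub-gradient method for robust matrix recovery: small initialization, noisy measurements, and over-parameterization. JMLR, 2023; arXiv:2202.08788.

[2] J. Ma, S. Fattahi. Convergence of gradient descent with small initialization for unregularized matrix completion. COLT, 2024.

[3] P. Gong, L. Lai, J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.

[4] Z. Cai, L. Lai, T. Li. Global convergence of the subgradient method for robust signal recovery. arXiv:2601.10062.

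[5] X. Li, Z. Zhu, A. M.-C. So, R. Vidal. Nonconvex robust low-rank matrix recovery. SIAM J. Optim., 2020.

[6] L. Ding, L. Jiang, Y. Chen, Q. Qu, Z. Zhu. Rank overspecified robust matrix recovery. NeurIPS, 2021.

[7] V. Charisopoulos, Y. Chen, D. Davis, M. Díaz, L. Ding, D. Drusvyatskiy. Low-rank matrix recovery with composite optimization. Found. Comput. Math., 2021.

[8] B. Wang, J. Fan. Robust matrix completion with heavy-tailed noise. arXiv:2206.04276.

[9] E. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? J. ACM, 2011.

[10] R. Foygel, N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. COLT, 2011.

[11] P. Alquier, V. Cottet, G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. Ann. Statist., 2019.

[12] V. Koltchinskii, K. Lounici, A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. Ann. Statist., 2011.

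[13] Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.

[14] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.

[15] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization. ICLR, 2021.

[16] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS, 2018.

[17] S. Y. Zhang, G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356.

[18] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.

[19] J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.

[20] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

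[21] R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems. ICML, 2017.

[22] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[23] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

## A Proofs of the Main Theorems

### A.1 Proof of Theorem 4

The bound $T\le\bar T$ follows directly from (6). Fix $X^\star$ and put
$$\gamma_t=g(X_t)-g(X_0+X^\star),\qquad\Delta_t=W_t-W_0,\qquad\rho_t=\|\Delta_t\|_F .$$
Then $X_t-X_0=\Delta_U\Delta_V^\top+N_t$, where $N_t=U_0\Delta_V^\top+\Delta_UV_0^\top$. Consequently,
$$\delta\|X_t-X_0\|_*\le\tfrac12\delta\rho_t^2+\lambda\rho_t,\qquad\|N_t\|_F+\delta\|N_t\|_*\le2\lambda\rho_t, \tag{7}$$
$$2\langle M_t,X_t-X_0\rangle=\langle\widehat M_tW_t,\Delta_t\rangle+\langle M_t,N_t\rangle. \tag{8}$$

**Phase 1: Reaching the target loss.** Let $t_0$ be the first time at which $\gamma_t<\varepsilon$, or $\rho_t^2>4\varepsilon T$, or $t\ge T$. We show that the first alternative occurs, and that $\rho_{t_0}\le2\sqrt{\varepsilon T}$. This is clear if $t_0=0$. Otherwise fix $0<s<t_0$ and put $\Gamma=\int_0^s\gamma_t\,dt$.

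On $[0,s]$, inequalities (6) and (7) give $\delta\|X_t-X_0\|_*\le2\omega_0$. Apply Lemma 1(2) at $X_t\pm N_t$, and use (4) and the Lipschitz property of $f$. This gives
$$|\langle M_t,N_t\rangle|\le2\lambda\rho_t+2\delta\|X_t-X_0\|_*+\mathsf P\alpha\le9\omega_0 .$$
Lemma 1(2) also gives $\gamma_t\le\|M_t\|_{[r]}-\langle M_t,X_t-X_0\rangle+\alpha$. Integrating, and using (8) and Lemma 1(4), we get
$$\Gamma+\tfrac14\rho_s^2\le\int_0^s\|M_t\|_{[r]}\,dt+5\omega_0T. \tag{9}$$

Put $t_i=2^{-i}s$ for $i\ge1$. At most $C\iota$ of the intervals $[t_i,2t_i]$ cover $[0,s]$, apart from an initial interval of length at most $\alpha$. By Lemma 1(3), $\gamma_{t_i}\le\gamma_u+\alpha\le2\gamma_u$ for $u\le t_i$, so $\gamma_{t_i}\le2\Gamma/t_i$. On $[t_i,2t_i]$ we therefore have $\mathcal E\le\gamma_{t_i}/t_i\le2\Gamma/t_i^2$, and also $\omega\le3\omega_0$. Summing Proposition 2(a) over these intervals yields
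$$\int_0^s\|M_t\|_{[r]}\,dt\lesssim(\iota^4Lr\,\Gamma T)^{1/3}+\iota T\sqrt{L\omega_0}+\iota^2\sqrt r\lesssim C_1^{-1/3}(\Gamma+\varepsilon T).$$
For large $C_1$, the right side of (9) is thus at most $(\Gamma+\varepsilon T)/4$. Hence $\varepsilon s\le\Gamma\le\varepsilon T/3$ and $\rho_s^2\le\varepsilon T$.

This holds for every $s<t_0$. So $t_0\le T/3$ and $\rho_{t_0}\le\sqrt{\varepsilon T}+\mathsf P\eta\le2\sqrt{\varepsilon T}$. The remaining alternative is $\gamma_{t_0}<\varepsilon$.

**Phase 2: No overfitting before time $\bar T$.** For $t\in[t_0,\bar T]$, put $E=\int_{t_0}^tv_u^2\,du$. Lemma 1(3) gives $\gamma_t\le\varepsilon-E+\alpha$. Lemma 1(4) and Cauchy–Schwarz give $\rho_t\le3\sqrt{\varepsilon T}+\sqrt{\bar TE}$. By (6) and (7),
$$\delta\|X_t-X_0\|_*\le9\omega_0+\delta\bar TE+\lambda\sqrt{\bar TE}\le9\omega_0+E+\varepsilon/2 .$$
Adding the two bounds proves the theorem. ∎

### A.2 Proof of Theorem 5

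We show that the error halves in successive epochs as long as $W_u$ has at most $K$ non-negligible singular values, and then that this rank bound persists.

**Parameters.** Note that $X^\star$ minimizes $f$ and $\chi\ge2$. Let $N=2^J$ be the smallest power of two with $N\ge1+1/\theta$, so that $N\le4/\theta$. With $C_2=10^6$ and a large absolute constant $C_3$, put
$$\beta=(C_3\chi\iota)^{-N},\qquad Q=(r/\beta^4)^{1/(N-1)},\qquad K=\lceil rQ/\beta^6\rceil\le2r^{1+\theta}\beta^{-10}.$$
It suffices to prove the theorem with $\Lambda=4C_2\beta^{-5}$.

Put $\gamma_u=g(X_u)-g(X^\star)$ and $D_0=2\sqrt\chi$. Call $D\le D_0$ *admissible* if $\delta\sqrt K\le\beta^2\mu D/10$. Then $D\ge B^{-2}$, so terms of size $\mathsf P\sqrt\alpha$ are negligible below. Put $T_D=C_2\sqrt K/(\mu D)$.

In Steps 1 and 2, $D$ is admissible, and we assume at all times considered that
$$\sigma_K(W_u)\le\sqrt\alpha, \tag{10}$$
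with $\sigma_K=0$ if $K>2d$. This implies $\|X_u-X^\star\|_*\le2\sqrt K\|X_u-X^\star\|_F+\mathsf P\alpha$.

**Step 1: A small loss implies a small error.** We claim that
$$\gamma_u\le\mu D^2/2\quad\Longrightarrow\quad\|X_u-X^\star\|_F\le D,\qquad\|G_u\|_{[K]},\ \|M_u\|_{[K]}\le3LD. \tag{11}$$
If $x=\|X_u-X^\star\|_F>D$, then (4) gives $\gamma_u\ge\mu x^2-2\delta\sqrt Kx-\mathsf P\alpha>\mu D^2/2$. This proves the first bound. Next let $\|H\|_F\le D$ and $\|H\|_*\le\sqrt KD$. Then
$$g(X_u+H)-g(X_u)\le\tfrac L2(2D)^2+5\delta\sqrt KD+\mathsf P\alpha\le3LD^2-\alpha .$$
The sub-gradient inequality and Lemma 1(2) give the other two bounds.

**Step 2: One epoch.** We claim that $\gamma_s\le\mu D^2/4$ implies $\gamma_{s+T_D}\le\mu D^2/16$. Suppose not, and put $I=[s,s+T_D]$. By Lemma 1(3), $\mu D^2/20\le\gamma_u\le\mu D^2/2$ on $I$. Hence (11) applies, and
$$\mathcal E\le\frac{\mu^2D^3}{C_2\sqrt K}\le\frac{\beta^3L^2D^3}{\sqrt{rQ}},\qquad\omega\le3\delta\sqrt KD\le\beta^2LD^2. \tag{12}$$

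We first bound $\Psi_r$ from below. Fix $u\in I$, drop the subscript, and put $\vartheta=D/\sqrt K$. Let $\Pi_1$ and $\Pi_2$ project onto the left singular vectors of $U$ and $V$, respectively, with singular values above $\sqrt\vartheta$. Put $U'=\Pi_1^\perp U$ and $V'=\Pi_2^\perp V$. Then
$$X^\star-X=\Pi_1(X^\star-X)+\Pi_1^\perp(X^\star-X)\Pi_2+\Pi_1^\perp X^\star\Pi_2^\perp-U'V'^\top .$$
Since $v^2=\|MV\|_F^2+\|M^\top U\|_F^2$, we have $\|\Pi_1M\|_F,\|M\Pi_2\|_F\le v/\sqrt\vartheta$ and $\|MV'\|_F\le v$. By (10), $\|U'\|_F^2\le2K\vartheta$, so $\|U'V'^\top\|_F\le\sqrt2D$. The third term therefore has rank at most $r$ and Frobenius norm at most $3D$. It follows that
$$\gamma\le\langle M,X^\star-X\rangle+\alpha\le4vK^{1/4}\sqrt D+3D\|M\|_{[r]}+\alpha .$$
Averaging over $I$ and using (12) gives
$$\Psi_r\ge\mu D/100. \tag{13}$$

We now bound $\Psi_r$ from above. For $0\le i\le J$, put $a_i=rQ^{1-2^i}$ and $\psi_i=\Psi_{a_i}/(LD)$. Then $a_0=r$, $a_J=\beta^4$ and $a_i/\sqrt{a_{i+1}}=\sqrt{rQ}$. Apply Proposition 2(b) with $a=a_i$, $b=a_{i+1}$ and $\tau=\sqrt{a_i}/(\beta LD)\le T_D$. By (12), $\tau\mathcal E\le\beta^2LD^2$ and $\tau^2\mathcal E/\sqrt b\le D$. Therefore
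$$\psi_i^2\le C_4\iota^2\max\{\psi_{i+1},\beta^2\}$$
for an absolute constant $C_4\ge3$.

The numbers $x_i=\max\{\psi_i,\beta^2\}/(C_4\iota^2)$ thus satisfy $x_i^2\le x_{i+1}$. By (11), $\psi_J\le3\beta^2$, so $x_J\le\beta^2$. Hence
$$\psi_0\le C_4\iota^2\beta^{2/N}=C_4/(C_3\chi)^2 .$$
For large $C_3$, this contradicts (13), which says that $\psi_0\ge1/(100\chi)$.

**Step 3: The rank bound persists.** Put $D_l=2^{-l}D_0$ and $s_l=T_{D_l}-T_{D_0}$, so that $s_{l+1}-s_l=T_{D_l}$. Let $t$ be as in the theorem, which implies $t\ge T_{D_0}$. Choose $i$ with $s_i\le t<s_{i+1}$. Then
$$\frac{C_2\sqrt K}{2\mu t}\le D_i\le\frac{2C_2\sqrt K}{\mu t}. \tag{14}$$
Since $t\le1/(\Lambda\delta)$, all of $D_0,\dots,D_i$ are admissible. In particular $i+1\lesssim\log B$. Moreover, $\gamma_0\le L/2+\delta\sqrt r+\mathsf P\alpha\le\mu D_0^2/4$.

We prove (10) at the times $n\eta\le t$ by induction on $n$. It holds for $n=0$, and we may assume $K\le2d$. If it holds on $[0,n\eta)$, then Steps 1 and 2 and Lemma 1(3) show that the bounds in (11) hold with $D=D_l$ on $[s_l,s_{l+1})\cap[0,n\eta)$. Apply Horn's inequality $\prod_{j\le K}\sigma_j(AA')\le\prod_{j\le K}\sigma_j(A)\sigma_j(A')$ to (2). Since $\sum_{j\le K}\sigma_j(G)\le\sqrt K\|G\|_{[K]}$, we obtain
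$$\log\sigma_K(W^{(n)})\le-\iota+\frac1{\sqrt K}\int_0^{n\eta}\|G_u\|_{[K]}\,du\le-\iota+3C_2\chi(i+1)\le-\frac\iota2 .$$
The last step uses $\iota\ge C_0\chi\log B$.

Thus (10) holds on $[0,t]$, and Steps 1 and 2 give $\|X_t-X^\star\|_F\le D_i$. The theorem follows from (14). ∎

### A.3 Proofs of Theorem 6 and Its Corollaries

We use the following standard fact [23]. The singular values of an $n_1\times n_2$ standard Gaussian matrix with $n_1\le n_2$ lie within $\sqrt{n_1}+x$ of $\sqrt{n_2}$, with probability at least $1-2e^{-x^2/2}$. It shows that, with probability $1-O(e^{-cd})$, we have $\sigma_{2d}(W_0)\ge\alpha^2$, and $\|W_0\|\le\alpha$ if $k=0$. In case (b) it also gives
$$\|W_0\|^2\lesssim\varepsilon/\sqrt k,\qquad\|W_0\|_F^2\lesssim\varepsilon\sqrt k .$$
In both cases of Theorem 6, $\|X_0\|_F\le\|W_0\|\|W_0\|_F\lesssim\varepsilon$.

**Theorem 6.** Apply Theorem 3(a) with $X_c=X_0$, conditionally on $W_0$. In case (b), apply Theorem 3(b) as well. Since $m\le d^2$, the hypotheses force $r,L,1/\varepsilon\le d$. Assumption 1 then holds with $B=d^C$; its lower bound on $g$ follows from Theorem 3(a) and $\inf\mathcal R\ge-d$.

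It remains to check (6), where $\iota\asymp\log d$. In case (a), $\lambda\le\mathsf P\alpha$, so it suffices that $\delta_m\le c\varepsilon^3/(\iota^6L^2r)$. This is the assumed sample size. In case (b), it suffices that $\delta\le c\varepsilon^5/(\iota^6r)$ and $\lambda^2\le c\varepsilon^8/(\iota^8r)$. Both hold, because
$$\delta\lesssim\frac1{\sqrt{k_0}},\qquad\lambda^2\lesssim\varepsilon\Big(\frac1{\sqrt k}+\frac{\sqrt k\,d\log d}m\Big)\lesssim\frac\varepsilon{\sqrt{k_0}} .$$

For every competitor $X$, Theorems 3(a) and 4 now give
$$\mathcal R(X_T)\le\mathcal R(X_0+X)+2\varepsilon+\delta(\sqrt r+2\alpha)\le\mathcal R(X)+C\varepsilon .\qquad∎$$

**Corollary 1.** For every real $z$, we have $\mathbb E[|z-s_{ij}|-|s_{ij}|]\ge(1-2p)|z|$. For symmetric noise the lower bound is $(1-p)|z|$. Hence $X^\star$ minimizes $\mathcal R$, and $\inf\mathcal R\ge-1$. Sum these bounds over the entries and apply Theorem 6. ∎

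**Corollary 2.** Let $f$ be $\mathcal R$ plus the penalty plus a suitable constant. Its gradient vanishes at $X^\star$, because the noise has median zero. It is a sum of $C^1$ functions of single entries, whose second derivatives lie in $[2c_0/\nu,4/\nu]$ almost everywhere. The lower bound comes from the noise density when $|dX_{ij}|\le1$, and from the penalty otherwise.

By Theorem 3(a), $f$ is a $(4/\nu,\delta_m)$-proxy centered at $X^\star$, and it has quadratic growth with $\mu=c_0/\nu$. The hypotheses force $4c_0\le\nu\le d$ and $1/c_0,\iota\le d$. So Assumption 1 holds with $B=d^C$. Theorem 5 gives $\|X_t-X^\star\|_F\le\Lambda^2r^{(1+\theta)/2}\delta_m/\mu$, and squaring gives the claim. ∎

## B Proof of Theorem 3

**Lemma 2.** *Let $(\psi_{ij},b_{ij})$ be independent pairs, where $b_{ij}\in\{0,1\}$ and $\psi_{ij}$ is a random 1-Lipschitz function with $\psi_{ij}(0)=0$. Put $S(H)=\sum_{i,j}\psi_{ij}(b_{ij}H_{ij})$. Let $\varrho=(\mathbb E\|(\epsilon_{ij}b_{ij})\|^q)^{1/q}$, where $q\ge1$ and the $\epsilon_{ij}$ are independent random signs. With probability at least $1-6\iota e^{-q}$,*
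$$|S(H)-\mathbb ES(H)|\le8e\varrho\,(\|H\|_*+\alpha^2)\qquad\text{for all }\|H\|_*\le1/\alpha .$$

*Proof.* By symmetrization and contraction [22, Lemma 6.3 and Theorem 4.12], the $L^q$-norm of $\sup_{\|H\|_*\le\rho}|S(H)-\mathbb ES(H)|$ is at most four times that of $\sup_{\|H\|_*\le\rho}|\sum\epsilon_{ij}b_{ij}H_{ij}|$. The latter norm equals $\rho\varrho$. By Markov's inequality, the first supremum exceeds $4e\rho\varrho$ with probability at most $e^{-q}$. Take a union bound over the at most $6\iota$ radii $\rho=2^j\alpha^2$ needed to reach $1/\alpha$. ∎

We use the lemma with $q=12\log d$.

**Part (a).** Let $b_{ij}$ indicate $\Omega$, and put
$$\psi_{ij}(x)=\tfrac1d\big[\phi(d(X_c)_{ij}+dx,\,y_{ij})-\phi(d(X_c)_{ij},\,y_{ij})\big].$$
Then $g(X_c+H)-g(X_c)=\frac dmS(H)$, and its mean is $\mathcal R(X_c+H)-\mathcal R(X_c)$. The matrix Bernstein inequality [23] gives $\varrho\lesssim\sqrt{qm/d}+q\lesssim\sqrt{m\log d/d}$. This proves (a).

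**Part (b).** The entries of $X_0$ are dependent, but any $k/4$ of its rows contain an i.i.d. component. Split the rows into $n_R\le16d/k$ groups of size at most $k/4$. For a group $R$, let $\Gamma_R$ be the corresponding rows of the first $k$ columns of $U_0$, rescaled to unit variance. By the Gaussian bound stated in A.3, with probability $1-O(d^{-10})$ we have $\Gamma_R\Gamma_R^\top\succeq(k/16)I$ for every $R$.

Condition on such a $U_0$ and on the last $r'-k$ columns of $V_0$. The columns of the block $(dX_0)_R$ are then independent Gaussian vectors with covariance $(\varepsilon^2/k)\Gamma_R\Gamma_R^\top\succeq(\varepsilon/4)^2I$. On an enlarged probability space we can therefore write
$$(dX_0)_R=Y_R+\tfrac\varepsilon4\,\Xi_R,$$
where $\Xi_R$ has i.i.d. standard Gaussian entries and is independent of $Y_R$. No independence between groups is needed. With $\xi$ standard Gaussian, define
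$$f(X_0+H)=\frac1{d^2}\sum_{i,j}\mathbb E_\xi\,\varphi_{ij}\big(Y_{ij}+\tfrac\varepsilon4\xi+dH_{ij}\big).$$
This function is convex and 1-Lipschitz. Each $\varphi_{ij}''$ is a measure of mass at most two, so the gradient of $f$ is $(4/\varepsilon)$-Lipschitz.

Apply Lemma 2 to each group, conditionally on $Y_R$, with $b_{ij}=1$ and
$$\psi_{ij}(x)=\tfrac1d\big[\varphi_{ij}(d(X_0)_{ij}+dx)-\varphi_{ij}(d(X_0)_{ij})\big].$$
For a sign matrix with at most $d$ rows and columns, $\varrho\lesssim\sqrt d$ [23]. Also $\sum_R\|H_R\|_*\le\sqrt{n_R}\|H\|_*$, as one checks on rank-one matrices. A union bound over the groups gives
$$\big|(\mathcal R-f)(X_0+H)-(\mathcal R-f)(X_0)\big|\lesssim\frac1{\sqrt d}\sum_R(\|H_R\|_*+\alpha^2)\lesssim\frac{\|H\|_*+\alpha}{\sqrt k}.$$
Combine this with part (a) at $X_c=X_0$, and add a constant to $f$. ∎

## C Proofs of the Dynamics

The rows of every iterate lie in the row space of $W_0$. Restricting to this space, we may assume that $W$ is $2d\times2d$. Put $\mathsf J=\operatorname{diag}(I_d,-I_d)$ and $Z_t=W_tW_t^\top$.

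### C.1 Proof of Lemma 1

**Part 1.** Let $w_n=\|W^{(n)}\|_F^2$. As long as $w_n\le B^{12}$, we have $\|G^{(n)}\|_F\le\mathsf P$ and
$$-\langle G^{(n)},X^{(n)}\rangle\le g(0)-g(X^{(n)})\le B+\delta w_n/2 .$$
Hence
$$w_{n+1}\le w_n-4\eta\langle G^{(n)},X^{(n)}\rangle+\mathsf P\eta^2\le w_n+2\eta\delta(w_n+3B^2).$$
By induction, $w_n\le4e^4B^2\le B^{12}$ whenever $n\eta\le2/\delta$.

Since $\mathsf J\widehat G=-\widehat G\mathsf J$, one step changes $W^\top\mathsf JW=U^\top U-V^\top V$ by $\eta^2W^\top\widehat G\mathsf J\widehat GW$. The total change has norm at most $\mathsf P\eta\le\alpha^4/2$. This proves the bound on $U_t^\top U_t-V_t^\top V_t$. It also gives
$$\|W_t\|\,\sigma_{2d}(W_t)\ge\sigma_{2d}(W_t^\top\mathsf JW_t)\ge\alpha^4/2,$$
so $\sigma_{2d}(W_t)\ge\alpha^5$.

**Part 2.** Put $h=n_0\eta\le2\alpha^{28}$ and $F_n=g(X^{(n)})$. Over $n_0$ steps, each of $W$, $X$ and $F$ changes by at most $\mathsf Ph$. Thus, for $0\le j<n_0$ and all $X$,
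$$g(X)\ge F_n+\langle G^{(n+j)},X-X^{(n)}\rangle-\mathsf Ph .$$
Averaging over $j$ proves the claim.

**Part 3.** Let $\Delta_j=W^{(n+j)}-W^{(n)}$. The sub-gradient inequality at $X^{(n+j)}$, with (2) and (3), gives
$$F_n-F_{n+j}\ge\frac{\langle\Delta_{j+1}-\Delta_j,\Delta_j\rangle}\eta-\mathsf Ph^2\ge\frac{\|\Delta_{j+1}\|_F^2-\|\Delta_j\|_F^2}{2\eta}-\mathsf P(\eta+h^2).$$
Sum over $j<n_0$, use $\Delta_{n_0}=h\widehat M_{n\eta}W_{n\eta}+O(\mathsf Ph^2)$, and multiply by $2/n_0^2$. This yields
$$\eta v_{n\eta}^2\le\frac2{n_0^2}\sum_{j<n_0}(F_n-F_{n+j})+\mathsf P\eta\,(h+1/n_0).$$
Now sum over $n_1\le n<n_2$. Since $\sum_n(F_n-F_{n+j})=j\,(F_{n_1}-F_{n_2}+O(\mathsf Ph))$, we get
$$\eta\sum_nv_{n\eta}^2\le F_{n_1}-F_{n_2}+\mathsf P\alpha^2 .$$
Rounding $s$ and $t$ to multiples of $\eta$ costs at most $\mathsf P\eta$.

**Part 4.** By Part 1, the first two derivatives of each $\Phi$ are bounded by $\mathsf P\alpha^{-20}$ within distance $\mathsf Ph$ of the iterates. For the logarithm, this follows from
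$$D\log(Z)[Y]=\int_0^\infty(Z+xI)^{-1}Y(Z+xI)^{-1}dx. \tag{15}$$
Hence, for $0\le j<n_0$,
$$\Phi(W^{(n+j+1)})-\Phi(W^{(n+j)})=-\eta\,D\Phi(W^{(n)})[\widehat G^{(n+j)}W^{(n)}]+O(\mathsf P\alpha^{-20}\eta h).$$
Average over $j$ and sum over $n$. The left side telescopes, and the total error is at most $\mathsf P\alpha^{-20}h\le\alpha$. ∎

### C.2 Proof of Proposition 1

For $Z\succ0$ and symmetric $Y$, let $\mathcal T_Z(Y)=D\log(Z)[YZ+ZY]$. With $P_x=Z(Z+xI)^{-1}$, formula (15) becomes
$$\mathcal T_Z(Y)=\int_0^\infty\big[(I-P_x)YP_x+P_xY(I-P_x)\big]\frac{dx}x .$$
The map $\mathcal T_Z$ is self-adjoint. In every unitarily invariant norm, its operator norm is at most
$$2\int_0^\infty\frac{\lambda_{\max}(Z)\,dx}{(\lambda_{\min}(Z)+x)(\lambda_{\max}(Z)+x)}\le2+2\log\frac{\lambda_{\max}(Z)}{\lambda_{\min}(Z)} .$$
For $Z=Z_t$, this is $O(\iota)$ by Lemma 1(1).

Let $H$ attain $\|M_s\|_{[a]}$. By von Neumann's trace inequality, we may take $H$ to have the singular vectors of $M_s$, with singular values in the same order. Then $\widehat H$ and $\widehat M_s$ are diagonal in a common orthonormal basis, with eigenvalues satisfying $(h_i-h_j)(m_i-m_j)\ge0$. For every symmetric $P$, written in this basis,
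$$\operatorname{tr}(\widehat HP\widehat M_sP)=\sum_{i,j}h_im_jP_{ij}^2\le\sum_{i,j}h_im_iP_{ij}^2=\operatorname{tr}(\widehat H\widehat M_sP^2).$$
Since $\int_0^\infty(P_x-P_x^2)\,dx/x=I$, it follows that, for every $Z\succ0$,
$$\langle\widehat H,\mathcal T_Z(\widehat M_s)\rangle\ge2\operatorname{tr}(\widehat H\widehat M_s)=4\|M_s\|_{[a]} .$$

The upper right block of $\mathcal T_{Z_t}(\widehat H)$ has Frobenius norm $O(\iota)$ and nuclear norm $O(\iota\sqrt a)$. Therefore
$$\langle\widehat H,\mathcal T_{Z_t}(\widehat M_t)\rangle\ge4\|M_s\|_{[a]}-C\iota\|M_t-M_s\|_{[a]} .$$
By Lemma 1(4), the integral of the left side over $I$ is at most
$$\|\widehat H\|_*\Big(2\sup_t\|\log Z_t\|+\alpha\Big)\lesssim\iota\sqrt a .$$
Dividing by $|I|$ completes the proof. ∎

### C.3 Proof of Proposition 2

**Bounding the oscillation.** Fix $s,t\in I$ and a matrix $H$ with $\|H\|_F\le\mathsf P$. Lemma 1(2) gives
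$$g(X_s+H)\ge g(X_t)-\langle M_t,X_s+H-X_t\rangle-\alpha,\qquad g(X_s-H)\ge g(X_s)+\langle M_s,H\rangle-\alpha .$$
By (4) and the smoothness of $f$,
$$g(X_s+H)+g(X_s-H)-2g(X_s)\le L\|H\|_F^2+2\delta\|H\|_*+4\delta(\|X_s-X_c\|_*+\alpha).$$
Combining these three inequalities gives
$$\langle M_s-M_t,H\rangle-L\|H\|_F^2-2\delta\|H\|_*\le g(X_s)-g(X_t)+\langle M_t,X_s-X_t\rangle+4\omega .$$
Optimizing over nonnegative multiples of a matrix that attains $\|M_s-M_t\|_{[a]}$ yields
$$\big(\|M_s-M_t\|_{[a]}-2\delta\sqrt a\big)_+^2\le4L\big(g(X_s)-g(X_t)+\langle M_t,X_s-X_t\rangle+4\omega\big). \tag{16}$$
When we average over $s$ and $t$, the values of $g$ cancel.

**One window.** Suppose first that $|I|=\tau$. Let $\Delta=W_sO-W_t$, where the orthogonal matrix $O$ minimizes $\|\Delta\|_F$. By Lemma 1(4), $\|\Delta\|_F\le\tau\sqrt{\mathcal E}+\alpha$, so $\|\Delta_U\Delta_V^\top\|_*\le\tau^2\mathcal E+\alpha^2$. By (3), the average of $\langle M_t,X_s-X_t\rangle$ is at most
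$$\tau\mathcal E+\Psi_1\tau^2\mathcal E+\mathsf P\alpha. \tag{17}$$

Under the hypotheses of (b), we can also bound $\|\Delta_U\Delta_V^\top\|_F$. For the optimal $O$, Lemma 6 of [21] states that $\|\Delta\Delta^\top\|_F^2\le2\|Z_s-Z_t\|_F^2$. Expanding in blocks gives
$$\|Z_s-Z_t\|_F^2=4\|X_s-X_t\|_F^2+\|W_s^\top\mathsf JW_s\|_F^2+\|W_t^\top\mathsf JW_t\|_F^2-2\|W_s^\top\mathsf JW_t\|_F^2 .$$
By Lemma 1(1), it follows that $\|\Delta_U\Delta_V^\top\|_F\le\|Z_s-Z_t\|_F\le4D+\alpha$. Since $\langle M,H\rangle\le\|M\|_{[b]}(\|H\|_F+\|H\|_*/\sqrt b)$, we may replace (17) by
$$\tau\mathcal E+\Psi_b\big(4D+\tau^2\mathcal E/\sqrt b\big)+\mathsf P\alpha .$$

Now combine Proposition 1 with (16), Jensen's inequality and $\delta\le1/\tau$. We obtain
$$\Psi_a\lesssim\iota\Big(\frac{\sqrt a}\tau+\sqrt{L\tau\mathcal E}+\sqrt{LD\Psi_b}+\tau b^{-1/4}\sqrt{L\mathcal E\Psi_b}+\sqrt{L\omega}\Big). \tag{18}$$
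Without the hypotheses of (b), bound (17) gives (18) with $b=1$ and without the term containing $D$.

**General intervals.** If $|I|\ge\tau$, split $I$ into equal windows of length between $\tau/2$ and $\tau$. Average (18) over the windows and apply Cauchy–Schwarz. This proves both versions of (18) for $I$, and squaring proves (b).

For (a), we may assume $\Psi_a>0$. Take $\tau=C\iota\sqrt a/\Psi_a$, with $C$ large enough that the first term of (18) is absorbed by the left side. If $\tau>|I|$, then $\Psi_a\lesssim\iota\sqrt a/|I|$. Otherwise, use $\Psi_1\le\Psi_a$ and $\tau\Psi_a\ge1$ to get
$$\Psi_a^2\lesssim\iota^2L\,(\tau^2\mathcal E\Psi_a+\omega)\lesssim\frac{\iota^4La\,\mathcal E}{\Psi_a}+\iota^2L\omega .$$
This proves (a). ∎
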